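# How deep is one pass of in-context SGD? Constant depth in three dimensions, NC¹-hardness in four

Claude

*Autonomous unpublished manuscript*

## Abstract

Akyürek et al. (2023) showed that a transformer decoder can run one pass of stochastic gradient descent (SGD) over $n$ linear regression examples with $O(n)$ layers. We ask when the depth can be made independent of $n$. We consider a fixed dimension $d$, bounded data, stable step sizes and no weight decay.

First, for $d\le 3$ and every $\delta>0$, constant depth and width $O(n^\delta)$ reproduce all of SGD's predictions to inverse-polynomial accuracy. The construction uses polynomially bounded weights that depend on $n$, and reads its inputs to $O(\log n)$ bits.

Second, let $d\ge4$ and let the step sizes decay as $t^{-a}$ with $0\le a<1$. Unless $\mathsf{TC}^0=\mathsf{NC}^1$, every constant-depth transformer with polynomially bounded width, weights and normalization factors has constant error for infinitely many $n$. This holds on average over noiseless prompts whose inputs drift slowly between random directions. On these prompts, least squares is asymptotically the best constant-depth imitation of SGD.

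Third, for $d\ge3$ and the same step sizes, programs built from the arithmetic operator of Akyürek et al. need $\Theta(\log n)$ steps, unconditionally.

## 1 Introduction

One explanation of in-context learning is that a transformer runs a familiar learning algorithm on its prompt. Akyürek et al. (2023) supported this explanation with explicit constructions for linear regression. Their first theorem implements a gradient step on one example in constant depth. Stacking it gives a pass of SGD over $n$ examples with $O(n)$ layers and hidden size $O(n+d)$. A trained transformer, however, has the same depth for every prompt. Could such a model be running SGD at all?

This paper shows that the answer depends on the dimension of the regression problem. A stable gradient step contracts the error along the current input and leaves the other $d-1$ directions alone. If the inputs turn slowly, the error in those directions is rotated with almost no loss. Rotations commute when $d-1\le2$, and they can simulate any Boolean formula when $d-1\ge3$. We prove that this distinction governs the depth of SGD on arbitrary bounded prompts, whether or not their inputs turn slowly.

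In Section 3, we construct constant-depth decoders of width $O(n^\delta)$ that track stable SGD for $d\le3$. The main ingredient is that products of arbitrary $2\times2$ contractions can be approximated, to inverse-polynomial additive error, by constant-depth threshold circuits. The construction also works in every fixed dimension if the step sizes sum to $O(\log n)$.

In Section 4, we prove an average-case lower bound for $d\ge4$ and polynomially bounded transformers, assuming $\mathsf{TC}^0\ne\mathsf{NC}^1$. Under that assumption, the two results classify the stable schedules $\eta_t=\eta t^{-a}$: constant depth suffices exactly when $d\le3$ or $a\ge1$. Finally, in Section 5, we give a tight unconditional bound for the operator from which the original SGD construction is built.

## 2 Preliminaries

Most later constructions for in-context regression implement batch methods, such as full gradient steps (von Oswald et al., 2023; Bai et al., 2023) or Newton's iteration (Fu et al., 2024). These methods do not depend on the order of the examples. Giannou et al. (2023) emulate SGD by looping a transformer. Since an SGD step is an affine map, a parallel scan (Kogge & Stone, 1973) gives depth $O(\log n)$. Liu et al. (2023) use such scans for finite automata and reach constant depth for solvable ones. The SGD matrices generate a nonsolvable group already for $d=2$, so that shortcut does not apply.

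One-pass SGD is also the state update of DeltaNet (Schlag et al., 2021). Grazzi et al. (2025) simulate finite groups with this update by using reflections, which occur at the boundary of stability. They also show that at fixed precision it cannot compute parity if its eigenvalues are nonnegative. Merrill et al. (2026) show that DeltaNet over the rationals can express $\mathsf{PNC}^1$-complete problems. Hardness of exact matrix products in fixed dimension is classical (see Mereghetti & Palano, 2000). We study additive approximation with step sizes strictly inside the stable range, where information that has been contracted away no longer affects the answer.

### 2.1 The transformer architecture

We use the decoder of Akyürek et al. (2023). A layer computes multi-head causal softmax attention $a_i$ from the states $h_1,\dots,h_i$, and then sets

$$h_i'=W_1\,\mathrm{GeLU}\big(W_2\,\mathrm{LayerNorm}(a_i+h_i)\big)+a_i+h_i .$$

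The tokens $[0,x_t]$ and $[y_t,0]$ alternate. They are embedded linearly and added to position embeddings. Predictions are read from one coordinate at the $x$ tokens. The **width** is the largest of the hidden size, the feed-forward width and the total dimension of the heads.

A family $(T_n)$ has one transformer for each number $n$ of examples. We call it **shallow** if:

- its depth is constant;
- its width, weights and position embeddings are bounded by $n^{O(1)}$;
- on the bounded prompts defined below, each layer normalization divides by at least $n^{-O(1)}$. The usual stabilizing constant guarantees this.

A family may truncate its input entries toward zero to $O(\log n)$ bits. Its internal arithmetic is exact. Throughout, $d$ is fixed, $n$ is sufficiently large, and $\|\cdot\|$ is the Euclidean or operator norm.

### 2.2 One-pass SGD

A prompt is **bounded** if $\|x_t\|\le1$ and $|y_t|\le1$ for all $t$. Starting from $w_0=0$, SGD computes

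$$w_t=w_{t-1}-\eta_t(x_t^\top w_{t-1}-y_t)x_t=A_tw_{t-1}+\eta_ty_tx_t,\qquad A_t=I-\eta_tx_tx_t^\top, \tag{1}$$

and predicts $x_{t+1}^\top w_t$. This is the update of Akyürek et al. with $\eta=2\alpha$ and no weight decay. Step sizes are fixed in advance and may depend on $n$. They are **stable** if $0\le\eta_t\le2-c$ for a constant $c\in(0,1]$.

### 2.3 Threshold circuits

All circuit classes are nonuniform. $\mathsf{TC}^0$ consists of constant-depth, polynomial-size majority circuits. $\mathsf{NC}^1$ consists of logarithmic-depth circuits of bounded fan-in. It is a standard conjecture that they differ. We use three facts.

1. Sums, products and maxima of polynomially many binary numbers, and quotients, are computable in $\mathsf{TC}^0$ (see Hesse et al., 2002).
2. Any function of $O(\log n)$ bits has a constant-depth circuit of size $n^{O(1)}$. We call such a circuit a **table**.
3. If $\mathsf{TC}^0$ circuits can decide whether a word over the alternating group $\mathfrak A_5$ multiplies to the identity, then $\mathsf{TC}^0=\mathsf{NC}^1$ (Barrington, 1989).

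The next lemma translates between circuits and transformers. Part (a) is a version of results of Merrill & Sabharwal (2023) and Chiang (2025).

**Lemma 1.** *Fix $C>0$.*

*(a) On bounded prompts, the outputs of a shallow family are at most $n^{O(1)}$ in magnitude and can be approximated within $n^{-C}$ in $\mathsf{TC}^0$.*

*(b) Let $n^{\Omega(1)}\le S\le n^{O(1)}$. Suppose each position starts with its truncated token and $O(\log n)$ position-dependent bits. In each of $O(1)$ rounds, it reads the strings at up to $S$ fixed backward offsets and computes a new $O(\log n)$-bit string. All positions use the same constant-depth threshold circuit, of size at most $S$. Reads beyond the start return the first position's string. Then a shallow family of width $O(S\log n)$ outputs the number encoded by each final string, within $n^{-C}$.*

## 3 When is constant depth enough?

Unrolling (1) expresses $w_t$ through products of the matrices $A_s$. We first give three tools for approximating such products. Proofs are in Appendix A.

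### 3.1 Preliminaries

A **contraction** is a matrix of norm at most one. A class of matrix lists has **easy products** if the following holds for every $C$. Given a list of $n$ matrices from the class, with $O(\log n)$-bit entries, a $\mathsf{TC}^0$ circuit returns its product within $n^{-C}$.

A contraction $A$ in a list of length $n$ is **$K$-dissipative** if

$$\|I-A\|\le K(1-|\det A|)+1/n .$$

Such a matrix must lose volume in order to move away from the identity. The term $1/n$ allows for rounding.

**Lemma 2 (small total movement).** *For fixed $d$ and $M$, lists of $d\times d$ contractions with $\sum_t\|I-A_t\|\le M\log n$ have easy products.*

**Lemma 3 (dropping a dimension).** *Fix $q\ge2$ and $K$. If $(q-1)\times(q-1)$ contractions have easy products, then so do $K$-dissipative $q\times q$ matrices.*

**Lemma 4 (removing rotations).** *If $1$-dissipative $2\times2$ matrices have easy products, then so do all $2\times2$ contractions.*

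Scalars have easy products by Fact 1. Applying Lemma 3, Lemma 4, and Lemma 3 again gives the following.

**Proposition 1.** *All $2\times2$ contractions have easy products. For each fixed $K$, so do $K$-dissipative $3\times3$ matrices.*

### 3.2 Gradient descent

**Theorem 1.** *Fix $\delta,C>0$ and stable step sizes. Suppose that either*

*(i) $d\le3$, or*

*(ii) $\sum_{t\le n}\eta_t=O(\log n)$.*

*Then there is a shallow family of width $O(n^\delta)$, reading inputs truncated to $O(\log n)$ bits, whose output at $x_{t+1}$ is within $n^{-C}$ of $x_{t+1}^\top w_t$. This holds for every bounded prompt and every $t\le n$.*

**Discussion.** The labels may be arbitrary, and the theorem assumes nothing about conditioning or about how quickly SGD forgets. The depth depends on $\delta$, $C$, $d$ and the constants in the step-size assumptions. Some weights are chosen by the probabilistic method.

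The stability margin matters. With $\eta=2$, unit inputs give reflections, and two reflections produce any rotation of $\mathbb R^3$. A group simulation like that of Grazzi et al. (2025) then applies already for $d=3$.

Lemma 2 combines sampling in the style of von Neumann and Ulam (Forsythe & Leibler, 1950) with the derandomization of Adleman (1978). To reduce the width to $n^\delta$, we improve coarse products by Richardson iteration, as Ahmadinejad et al. (2020) do for random walks.

## 4 What happens in four dimensions?

Lemma 4 uses the fact that planar rotations can be multiplied by adding angles. In this section we show that four-dimensional SGD multiplies rotations of $\mathbb R^3$ on a simple random family of prompts. Proofs are in Appendix B.

### 4.1 Drifting inputs

Draw **waypoints** $z_0,\dots,z_m$ independently and uniformly from the unit sphere. Starting from $x_0=z_0$, let $x_1,\dots,x_n$ follow the shortest arcs $z_0\to z_1\to\dots\to z_m$. Each arc receives a predetermined number of equal steps, either $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$. Draw the true weights $w^*$ and the query $x'$ independently and uniformly from the sphere, and set $y_t=x_t^\top w^*$.

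Each input is uniform on the sphere. For $m\ge d$, ordinary least squares (OLS) recovers $w^*$ almost surely. Following Akyürek et al., we compare two predictors by their expected **squared prediction difference** (SPD) at the query.

For unit vectors $b\neq-a$, let $\Gamma(b,a)$ be the rotation that takes $a$ to $b$ in their common plane and fixes the orthogonal complement of that plane. Set $\Gamma(a,a)=I$.

**Lemma 5 (transport).** *Let $x_0,\dots,x_n$ be unit vectors whose consecutive angles are at most $\theta\le1$, and let $0<\gamma\le\eta_t\le2-\gamma$. Put $\Gamma=\Gamma(x_n,x_{n-1})\cdots\Gamma(x_1,x_0)$. Then*

$$\big\|A_n\cdots A_1-\Gamma(I-x_0x_0^\top)\big\|\le e^{-\gamma n}+\frac{2\theta+2n\theta^2}{\gamma}.$$

**Lemma 6 (mixing).** *Let $d\ge3$, and let $\nu$ be the law of $\Gamma(u,e_1)$ for uniform $u$. There are $r\in\mathbb N$ and $\beta\in(0,1)$, depending only on $d$, such that*

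$$\nu^{*\ell}\ge\big(1-(1-\beta)^{\lfloor\ell/r\rfloor}\big)\,\mathrm{Haar}_{SO(d)}\qquad\text{for all }\ell\ge1.$$

### 4.2 Results

**Theorem 2.** *Fix $d\ge4$. Suppose $0<\gamma\le\eta_t\le2-\gamma$, where $\gamma$ may depend on $n$, and let*

$$m\ge n^{\Omega(1)},\qquad m^2=o(\gamma n). \tag{2}$$

*On drifting inputs, $\mathrm{SPD}(\mathrm{OLS},\mathrm{SGD})\to(d-1)/d^2$. If $\mathsf{TC}^0\ne\mathsf{NC}^1$, then every shallow family satisfies*

$$\mathrm{SPD}(T_n,\mathrm{SGD})=(1+o(1))\left(\mathrm{SPD}(T_n,\mathrm{OLS})+\frac{d-1}{d^2}\right) \tag{3}$$

*along an infinite sequence of $n$.*

**Least squares is the best shallow imitation of SGD.** By (3), a departure from OLS only adds to the distance from SGD, up to lower-order terms.

The resulting bound $(d-1)/d^2$ is attained. Arcs that share no waypoint are independent, so

$$\mathbb E\Big\|\frac dn\sum_tx_tx_t^\top-I\Big\|_F^2=O(1/m).$$

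The batch prediction $\frac dn\sum_ty_tx_t^\top x'$ therefore has SPD $O(1/m)$ from OLS. A shallow family approximates it by Lemma 1(b).

**Corollary 1.** *Assume $\mathsf{TC}^0\ne\mathsf{NC}^1$. Let $\eta_t=\eta t^{-a}$ with $0<\eta<2$ and $a\ge0$. Some shallow family approximates SGD with error $o(1)$ on all bounded prompts if and only if $d\le3$ or $a\ge1$.*

*Proof.* Theorem 1 gives sufficiency. In the remaining cases, apply Theorem 2 with $\gamma=\min(\eta n^{-a},2-\eta)$ and $m=\lfloor n^{(1-a)/3}\rfloor$. ∎

**Discussion.** Transport by slowly turning projections is known in physics as a geometric phase induced by measurement (Anandan & Pines, 1989). Lemma 5 is a quantitative version for general step sizes. Ablayev et al. (2002) used the realization of $\mathfrak A_5$ by rotations to obtain $\mathsf{NC}^1$-hardness. Our reduction to random prompts uses the randomization of Kilian (1988), with Haar-distributed masks.

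Theorem 2 covers $\eta_t\le1$, where all eigenvalues are nonnegative. This is consistent with Grazzi et al. (2025), since our inputs move more slowly, and need more bits, as $n$ grows. Removing the complexity assumption would separate $\mathsf{TC}^0$ from $\mathsf{P}/\mathrm{poly}$, by Lemma 1(b).

## 5 How deep must the original arithmetic programs be?

The SGD construction of Akyürek et al. is assembled from their Read–Arithmetic–Write (RAW) operator. A RAW step averages a fixed set of positions and combines the result with the current state, using affine maps and at most one elementwise product. We treat these steps as exact and allow position-dependent constants. The output of $L$ steps is then a polynomial of degree at most $2^L$ in the prompt.

**Theorem 3.** *Fix $d\ge3$, and take step sizes and $m$ as in Theorem 2. If $T_n$ is a polynomial of degree less than $\lfloor\sqrt m\rfloor/2$ in the entries of the prompt, then (3) holds unconditionally as $n\to\infty$.*

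*Consequently, RAW programs of any width need $\Omega(\log n)$ steps to achieve $\mathrm{SPD}(T_n,\mathrm{SGD})\to0$. Conversely, $O(\log n)$ steps compute SGD exactly.*

The proof is in Appendix C, and the upper bound is the standard scan. For $d=3$, Theorems 1 and 3 give an unconditional separation: the transformer needs only constant depth, while RAW programs need logarithmic depth.

## 6 Conclusion

For bounded data and stable steps, the $O(n)$ layers used to run one pass of SGD can be reduced to a constant in dimension at most three, at width $O(n^\delta)$. From dimension four on, the same reduction for slowly decaying steps would imply $\mathsf{TC}^0=\mathsf{NC}^1$. These results concern what transformers can represent, and do not say what training finds. It remains open whether, for $d=3$ and constant accuracy, the width can also be made independent of $n$.

## A Theorem 1

We always round an approximation of a contraction to a contraction, by shrinking it slightly first. If each of $n$ contractions is replaced by a contraction within $\varepsilon$ of it, their product changes by at most $n\varepsilon$. Hence $O(\log n)$ bits suffice for every rounding below. A circuit forms the product over a subinterval by replacing the other factors with $I$.

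### A.1 Proof of Lemma 2

Let $E_t=A_t-I$. By table, choose an $O(\log n)$-bit dyadic number $p_t\in(0,1)$ such that

$$a_t:=\frac{p_t}{1-p_t}\in\big[\|E_t\|+1/n,\ \|E_t\|+2/n\big].$$

Then $N_t=E_t/a_t$ is a contraction, and

$$A_t=(1+a_t)\big((1-p_t)I+p_tN_t\big).$$

Let the random set $S$ contain each $t$ independently with probability $p_t$. Let $N_S$ be the ordered product of the $N_t$ with $t\in S$. Then

$$A_n\cdots A_1=Z\,\mathbb E N_S,\qquad Z=\prod_t(1+a_t)\le e^2n^M .$$

Since $\mathbb E2^{|S|}=\prod_t(1+p_t)\le Z$, we have $\Pr(|S|>r)\le Z2^{-r}$. Replace $N_S$ by zero when $|S|>r$. This changes $Z\,\mathbb EN_S$ by at most $Z^22^{-r}$, which is below $n^{-C}/3$ for some $r=O(\log n)$.

One sample can be computed in $\mathsf{TC}^0$. Comparing the $p_t$ with uniform $O(\log n)$-bit numbers gives $S$. Prefix counts place the selected matrices in $r$ slots, padded with $I$. Each entry of their product is a sum of $d^{r-1}=n^{O(1)}$ products of $r$ numbers. The factor $Z$ is computed by Fact 1.

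Samples of $ZN_S$ are polynomially bounded. Let $b=O(n\log n)$ be the input length. By Hoeffding's inequality, an average of polynomially many samples is within $n^{-C}/3$ of its mean, except with probability less than $2^{-b}$. A union bound gives one choice of random bits that works for every valid input, and we hardwire it. Rounding contributes at most another $n^{-C}/3$. ∎

### A.2 Proof of Lemma 3

Put $\mu_t=1-|\det A_t|\in[0,1]$ and $M=\lceil q(C+2)\ln n\rceil+1$. Assign index $t$ to run number $\lfloor(\mu_1+\dots+\mu_t)/M\rfloor$. This gives consecutive runs $0,\dots,J$ with $J\le n$. The sum of $\mu_t$ over each run is at most $M+1$. For every run except the last, it is at least $M-1$.

On each run, $\sum\|I-A_t\|\le K(M+1)+1$. Lemma 2 therefore approximates all the run products $G_0,\dots,G_J$ within $n^{-C-2}$. If $J=0$, we are done.

For $j<J$, we have $|\det G_j|\le e^{-(M-1)}$, so the smallest singular value of $G_j$ is at most $n^{-C-2}$. A table applies a truncated singular value decomposition to our approximation of $G_j$. It returns contractions

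$$U_j\in\mathbb R^{q\times(q-1)},\qquad V_j\in\mathbb R^{(q-1)\times q},\qquad\|G_j-U_jV_j\|=O(n^{-C-2}).$$

Up to an error $O(n^{-C-1})$, the whole product equals

$$G_JU_{J-1}\,\big[(V_{J-1}U_{J-2})\cdots(V_1U_0)\big]\,V_0 .$$

The bracket is a product of $(q-1)\times(q-1)$ contractions, which is easy by hypothesis. ∎

### A.3 Proof of Lemma 4

Write $A_t=O_tS_t$, with $O_t$ orthogonal and $S_t$ a positive semidefinite contraction. Let $R_t=O_t\cdots O_1$ and $R_0=I$. Then

$$A_n\cdots A_1=R_nQ_n\cdots Q_1,\qquad Q_t=R_{t-1}^\top S_tR_{t-1}.$$

Each $Q_t$ is a positive semidefinite contraction, so

$$\|I-Q_t\|=1-\lambda_{\min}(Q_t)\le1-\det Q_t .$$

A sufficiently accurate rounding of $Q_t$ is therefore $1$-dissipative.

It remains to compute the $R_t$. Write $O_t=\mathrm{Rot}(\theta_t)F^{s_t}$, with $F=\mathrm{diag}(1,-1)$ and $s_t\in\{0,1\}$. A table supplies $s_t$ and approximations of $\theta_t$ and $S_t$. Since $F\,\mathrm{Rot}(\theta)=\mathrm{Rot}(-\theta)F$,

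$$R_t=\mathrm{Rot}\Big(\sum_{u\le t}(-1)^{s_{u+1}+\dots+s_t}\theta_u\Big)F^{s_1+\dots+s_t}.$$

The sums are computable by Fact 1 and have $O(\log n)$ bits. Further tables give $R_t$ and $Q_t$. ∎

### A.4 Proof of Theorem 1

In case (i), pad the inputs so that $d=3$. Let $k=\lceil n^{\delta'}\rceil$, where $0<\delta'<1/2$ is chosen at the end.

**Step 1: coarse products.** Let $B_1,\dots,B_k$ be contractions with $O(\log n)$-bit entries. Suppose they lie within $k^{-5}$ of the products of the $A_t$ over $k$ disjoint windows. We claim that all products $B_i\cdots B_{j+1}$ can be computed within $k^{-3}$, in constant depth and size $O(k^{c_0})$, where $c_0$ depends only on $c$ and $d$.

First round each $B_i$ to accuracy $k^{-5}$. The entries now have $O(\log k)$ bits, with a constant independent of $\delta'$ and $C$. The products change by at most $k^{-4}$.

In case (i), put $\beta_t=\eta_t\|x_t\|^2\le2-c$. Then

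$$\mu_t:=1-|\det A_t|=\min(\beta_t,2-\beta_t),\qquad\|I-A_t\|=\beta_t\le\frac2c\mu_t .$$

If $B$ is the exact product over a window, and $\mu=\sum\mu_t$ over that window, then

$$\|I-B\|\le\frac2c\min(1,\mu)\le\frac4c(1-e^{-\mu})\le\frac4c(1-|\det B|).$$

The rounded $B_i$ are thus $(4/c)$-dissipative as a list of length $k$. Apply Proposition 1 with $k$ in place of $n$ and accuracy $k^{-4}$.

In case (ii), the rounded matrices satisfy $\sum_i\|I-B_i\|\le\sum_t\eta_t+1=O(\log k)$. Using prefix sums, cut the list into $O(1)$ runs on which this sum is at most $2\log k$. Apply Lemma 2 to each run with accuracy $k^{-4}$, and multiply the results. The number of runs depends on $\delta'$, but the exponent $c_0$ does not.

**Step 2: refinement.** Let $\Lambda$ be the block matrix, indexed by $0,\dots,k$, with $I$ on the diagonal and $-B_i$ in block $(i,i-1)$. Its inverse $\Phi$ is lower triangular, with $\Phi_{ij}=B_i\cdots B_{j+1}$ for $i\ge j$. We have $\|\Lambda\|\le2$ and $\|\Phi\|\le k+1$.

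Step 1 gives $\tilde\Phi$ with $\|\tilde\Phi-\Phi\|\le(k+1)k^{-3}$. The residual $\Xi=I-\Lambda\tilde\Phi$ therefore has norm at most $1/k$. Since $\tilde\Phi=\Phi(I-\Xi)$,

$$\tilde\Phi(I+\Xi+\dots+\Xi^{r-1})=\Phi-\Phi\,\Xi^r .$$

For any fixed $C'$, a constant $r$ makes the error at most $n^{-C'}$. This takes $O(r)$ exact matrix operations on $O(\log n)$-bit numbers. So all the products $\Phi_{ij}$ can be computed within $n^{-C'}$ in constant depth and size $O(k^{c_1})$, where $c_1$ depends only on $c$ and $d$.

**Step 3: the scan.** We describe a computation of the form in Lemma 1(b). The position bits contain the index and the rounded step size, and they are carried through all rounds.

The token $x_{t+1}$ first reads $x_t$ and $y_t$ and forms the affine map $f_t(w)=A_tw+\eta_ty_tx_t$. Set $f_s$ to the identity for $s\le0$. After $j$ further rounds, this token holds an approximation of

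$$f_t\circ\dots\circ f_{t-k^j+1}.$$

In the next round it reads the offsets $2ik^j$ for $0\le i<k$, and replaces out-of-range reads by the identity map. Write the resulting maps, in chronological order, as $w\mapsto B_iw+b_i$ for $1\le i\le k$. Their composition is

$$w\mapsto\Phi_{k0}w+\sum_{i=1}^k\Phi_{ki}b_i,$$

which we compute using Step 2. After $\lceil1/\delta'\rceil$ rounds, the constant term approximates $w_t$. A last round takes its inner product with $x_{t+1}$.

The exact constant terms have norm at most $2n$. Suppose the incoming maps have error at most $\varepsilon$, and Step 2 is run to accuracy $\varepsilon$. Then the outgoing map has error $O(k^2n\varepsilon)\le n^4\varepsilon$. There are constantly many rounds, so an initial precision of $O(\log n)$ bits makes the final error less than $n^{-C}/2$. It also keeps all errors below $k^{-5}$, as Step 1 requires.

Each round has size $O(k^{c_2})$, where $c_2\ge1$ depends only on $c$ and $d$. Choose $\delta'<\min(1/2,\delta/c_2)$ and apply Lemma 1(b) with accuracy $n^{-C-1}$. ∎

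## B Theorem 2

### B.1 Proof of Lemma 5

Let $\Gamma_t=\Gamma(x_t,x_{t-1})\cdots\Gamma(x_1,x_0)$, so that $\Gamma_tx_0=x_t$. For a unit vector $v_0$, put $v_t=\Gamma_t^\top A_t\cdots A_1v_0$. Then $\|v_t\|\le1$ and

$$v_t=(I-\eta_tx_0x_0^\top)\,\Gamma_t^\top\Gamma_{t-1}\,v_{t-1}.$$

The matrix $\Gamma_t^\top\Gamma_{t-1}$ is a rotation by at most $\theta$ in a plane containing $x_0$. Write $v_t=\alpha_tx_0+u_t$ with $u_t\perp x_0$. Since $|1-\eta_t|\le1-\gamma$,

$$|\alpha_t|\le(1-\gamma)(|\alpha_{t-1}|+\theta),\qquad\|u_t-u_{t-1}\|\le\theta|\alpha_{t-1}|+\theta^2/2 .$$

The first inequality gives $|\alpha_t|\le(1-\gamma)^t+\theta/\gamma$. Summing the second gives

$$\|u_n-u_0\|\le\theta/\gamma+n\theta^2/\gamma+n\theta^2/2 .$$

Finally, $\|v_n-u_0\|\le|\alpha_n|+\|u_n-u_0\|$ and $u_0=(I-x_0x_0^\top)v_0$. The bound follows because $\gamma\le1$. ∎

### B.2 Proof of Lemma 6

Every element of $SO(d)$ is a product of a bounded number of rotations in coordinate planes. A rotation in the plane $(i,j)$, with $i,j\ne1$, is conjugate to one in the plane $(1,j)$ by a quarter turn in the plane $(1,i)$. A rotation in a plane $(1,j)$ is a product of two matrices $\Gamma(u,e_1)$. So for some $r_0$, the smooth map

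$$(u_1,\dots,u_{r_0})\mapsto\Gamma(u_1,e_1)\cdots\Gamma(u_{r_0},e_1),\qquad u_i\ne-e_1,$$

is onto $SO(d)$.

By Sard's theorem, this map is a submersion at some point. Near that point it is a projection in suitable coordinates. Hence $\nu^{*r_0}$ dominates a positive multiple of Haar measure on some nonempty open set $U$.

The set $U$ contains a translate of a conjugation-invariant neighborhood of the identity. Since $SO(d)$ is compact and connected, $U^j=SO(d)$ for some $j\ge2$. The $j$-fold convolution of $\mathbf 1_U$ is then continuous and everywhere positive. Thus $\nu^{*r}\ge\beta\,\mathrm{Haar}$ for $r=jr_0$ and some $\beta\in(0,1)$.

Write $\nu^{*r}=\beta\,\mathrm{Haar}+(1-\beta)\nu'$. Convolving Haar measure with any probability measure gives Haar measure, and the lemma follows. ∎

### B.3 From SPD to a correlation

Along an arc, the small rotations compose to $\Gamma(z_i,z_{i-1})$. Define

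$$\Gamma=\Gamma(z_m,z_{m-1})\cdots\Gamma(z_1,z_0),\qquad\Delta=x'^\top\Gamma(I-z_0z_0^\top)w^* .$$

Averaging over $x'$ and $w^*$ gives $\mathbb E\Delta^2=(d-1)/d^2$.

The labels are noiseless, so $w^*-w_n=A_n\cdots A_1w^*$. Apply Lemma 5 with $\theta=2\pi m/n$. By (2),

$$x'^\top w_n=x'^\top w^*-\Delta+o(1)$$

uniformly over the prompts. This proves the limit for $\mathrm{SPD}(\mathrm{OLS},\mathrm{SGD})$.

Put $f=T_n-x'^\top w^*$ and $\rho_n=\mathbb E[f\Delta]$. The difference between $T_n$ and SGD is $f+\Delta+o(1)$, and

$$\mathbb E(f+\Delta)^2=\mathrm{SPD}(T_n,\mathrm{OLS})+\frac{d-1}{d^2}+2\rho_n. \tag{4}$$

By the triangle inequality in $L^2$, (3) holds along any sequence on which $\rho_n\to0$. It therefore suffices to show that if $|\rho_n|\ge1/n$ for all large $n$, then $\mathsf{TC}^0=\mathsf{NC}^1$.

### B.4 Hiding a word in a random prompt

Let $k=\lfloor\sqrt m\rfloor$. Split $z_1,\dots,z_m$ into $k$ consecutive blocks, each of length at least $k$. Put $\tau=(1-\beta)^{\lfloor k/r\rfloor}$, which is smaller than every inverse polynomial in $n$.

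**Bridges.** Consider a block of length $\ell$ that starts from the waypoint $Re_1$, where $R\in SO(d)$. Given unit vectors $u_1,\dots,u_\ell$, set

$$F_0=R,\qquad F_j=F_{j-1}\Gamma(u_j,e_1),$$

and take $F_je_1=F_{j-1}u_j$ as the block's $j$th waypoint. If the $u_j$ are independent and uniform, then so are these waypoints. Also $F_j=\Gamma(F_je_1,F_{j-1}e_1)F_{j-1}$, so the rotations along the block compose to $F_\ell R^\top$.

Let $\mathrm{Bridge}(R,R')$ be the conditional law of these waypoints given $F_\ell=R'$. By Lemma 6, it is defined for Haar-almost every $R'$. If $R'$ is Haar distributed, a sample from the bridge is within total variation distance $\tau$ of independent uniform waypoints.

**The prompt.** Realize $\mathfrak A_5$ as the rotation group of the icosahedron, acting on $\mathrm{span}(e_2,e_3,e_4)$ and fixing the other coordinates. This uses $d\ge4$.

Let $g_1,\dots,g_k$ be a word over this group, with product $g=g_k\cdots g_1$. Draw independent Haar rotations $R_0,\dots,R_k$. Set $z_0=R_0e_1$, and draw block $i$ from

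$$\mathrm{Bridge}(R_{i-1},R_ig_i).$$

The blocks join up because $R_ig_ie_1=R_ie_1$. Their rotations telescope to

$$\Gamma=R_k\,g\,R_0^\top. \tag{5}$$

Draw $w^*$ and $x'$ as before.

Given $R_0,\dots,R_{i-1}$ and the earlier blocks, $R_ig_i$ is Haar distributed. Hence, for every word, the law of $(R_0,z_1,\dots,z_m,w^*,x')$ is within total variation distance $k\tau$ of the **ideal law**, in which these variables are independent and uniform. Under the ideal law, the prompt has exactly the distribution of Section 4.1.

### B.5 Recovering the product

Let $P=I-e_1e_1^\top$, and consider the statistic

$$Y=f\cdot\langle PR_k^\top x',\,PR_0^\top w^*\rangle .$$

Put $a=PR_0^\top\Gamma^\top x'$ and $b=PR_0^\top w^*$. By (5), and since $g$ commutes with $P$,

$$Y=f\,\langle ga,b\rangle,\qquad\langle a,b\rangle=\Delta .$$

We compute the mean of $f\langle ga,b\rangle$ under the ideal law. Replace $R_0$ by $R_0Q$, where $Q$ is an independent Haar rotation fixing $e_1$. This preserves both the law and the prompt, and it changes $\langle ga,b\rangle$ to $b^\top QgPQ^\top a$.

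The mean of $QgPQ^\top$ commutes with $SO(d-1)$. Since $d-1\ge3$, it is scalar on $e_1^\perp$, and it equals $\frac{\operatorname{tr}(gP)}{d-1}P$. By Lemma 1(a), $f$ is polynomially bounded. Returning to the law of Section B.4, we obtain

$$\mathbb EY=\rho_n\frac{\operatorname{tr}(gP)}{d-1}\pm n^{-\omega(1)} .$$

If $g=I$, the main term is $\rho_n$. Otherwise $g$ rotates a plane by an angle between $72^\circ$ and $180^\circ$, so $\operatorname{tr}(gP)\le d-2$. The main term then differs from $\rho_n$ by at least $1/(n(d-1))$. An estimate of $\mathbb EY$ within $O(n^{-2})$, compared with a hardwired approximation of $\rho_n$, thus decides whether $g=I$.

To obtain a circuit, define a **seed** to consist of $R_0,\dots,R_k$, $w^*$, $x'$, and a sample of $\mathrm{Bridge}(R_{i-1},R_ih)$ for each $i$ and each $h\in\mathfrak A_5$. Its distribution does not depend on the word. Once a seed is fixed, the tokens of block $i$ depend only on $g_i$, so they can be selected from 60 hardwired alternatives. The inner product in $Y$ and the value $x'^\top w^*$ are constants. By Lemma 1(a), a constant-depth threshold circuit of size $n^{O(1)}$ maps the word to an approximation of $Y$ within $n^{-2}$.

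By Hoeffding's inequality and a union bound over the $60^k$ words, some fixed list of $n^{O(1)}$ seeds estimates $\mathbb EY$ within $n^{-2}$ for every word. We hardwire that list. Since $k\ge n^{\Omega(1)}$, a word of any length can be padded with identities to length $k(n)$, for some $n$ polynomial in its length. Fact 3 gives $\mathsf{TC}^0=\mathsf{NC}^1$. ∎

## C Theorem 3

Section B.3 and the description of bridges in Section B.4 hold for $d\ge3$. We keep their notation.

**Lower bound.** Let $\mathcal E_i$ average over all waypoints of block $i$ except its last. The $\mathcal E_i$ are commuting orthogonal projections on $L^2$.

Each token depends on at most two waypoints. A monomial of degree less than $k/2$ therefore involves no waypoint of some block, and $x'^\top w^*$ involves no waypoints at all. So $f$ lies in the sum of the ranges of the $\mathcal E_i$. The projection onto this sum is $I-\prod_i(I-\mathcal E_i)\preceq\sum_i\mathcal E_i$, and hence

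$$\rho_n^2\le\mathbb Ef^2\cdot\sum_i\mathbb E(\mathcal E_i\Delta)^2. \tag{6}$$

Suppose block $i$ runs from waypoint $z$ to waypoint $z'$. Let $W_i$ be the composition of its rotations, multiplied on the right by $I-zz^\top$. Then $\Delta=x'^\top W_k\cdots W_1w^*$, and only $W_i$ depends on the waypoints averaged by $\mathcal E_i$. Thus $|\mathcal E_i\Delta|\le\|N(z,z')\|$, where $N(z,z')=\mathcal E_iW_i$ is a contraction.

Choose $R\in SO(d)$ uniformly subject to $Re_1=z$, and let $R'=F_\ell$ be the final frame of the block. Then $W_i=R'PR^\top$, and

$$\mathbb E\|N\|_F^2=\mathbb E\big\langle N(Re_1,R'e_1),\,R'PR^\top\big\rangle_F .$$

If $R$ and $R'$ were independent Haar rotations, the right side would vanish, because $\mathbb E[R'P\mid R'e_1]=0$ for $d\ge3$. By Lemma 6, their actual law is within $\tau$ of this one. The integrand is at most $d$ in magnitude, so $\mathbb E\|N\|_F^2\le2d\tau$.

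Now (6) gives $|\rho_n|\le\sqrt{2dk\tau\,\mathbb Ef^2}=o(1+\mathbb Ef^2)$, and (4) gives (3). A RAW program with vanishing SPD must therefore have $2^L\ge k/2=n^{\Omega(1)}$ for all large $n$.

**Upper bound.** Run the scan of Section A.4 with radix two and exact arithmetic. Store each affine map as its difference from the identity, so that an empty read represents the identity. Each of the $\lceil\log_2n\rceil$ rounds reads one earlier map and composes it with the current map, using $O(1)$ RAW steps. ∎

## D Lemma 1

**(a)** Attention takes convex combinations, and layer normalization has polynomially bounded output. At constant depth, all activations and scores are therefore polynomially bounded. Softmax and GeLU are Lipschitz, and the normalizers are at least $n^{-O(1)}$. So each layer magnifies a sufficiently small error by at most $n^{O(1)}$, and it suffices to keep inputs, weights and intermediate values to $O(\log n)$ bits.

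Sums and products use Fact 1. GeLU and square roots use tables. For softmax, subtract the largest score, exponentiate by table, and divide by the sum, which is at least one.

**(b)** We first give an ideal network that uses exact copies and ReLU units. Every result is written to fresh coordinates, and a constant coordinate supplies biases.

For an integer $u$, we have $\mathbf 1[u\ge0]=\mathrm{ReLU}(u+1)-\mathrm{ReLU}(u)$. One feed-forward layer of width $O(S)$ thus evaluates one layer of a threshold circuit.

The same identity extracts the input bits. Rescale a truncated entry to $z\in[0,1)$, and let $q=\lfloor\log_2S\rfloor$. Since $z$ lies on a grid of spacing $n^{-O(1)}$, the indicators $\mathbf 1[z\ge j2^{-q}]$ can be computed exactly with polynomial weights. The leading $q$ bits of $z$ are linear in these indicators. Subtract them, rescale, and repeat $O(1)$ times. The final output is linear in its bits.

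We now approximate the ideal operations by transformer layers, using a large parameter $N$.

- **Copies.** Include $1$, $i$ and $i^2$ in the embedding of position $i$. For offset $o$, give position $j$ the score $N(2(i-o)j-j^2)$. This score is largest at $j=\max(1,i-o)$, by a margin of at least $N$. The other positions receive total weight $O(ne^{-N})$. The $S$ heads have total dimension $O(S\log n)$.
- **ReLU.** For all $u$, we have $|\mathrm{GeLU}(Nu)/N-\mathrm{ReLU}(u)|\le1/N$.
- **Layer normalization.** We bypass it with large constants, as Akyürek et al. do. Reserve three coordinates holding $N$, $-N$ and $0$. Let $h$ denote the remaining coordinates and $H$ the hidden size. The variance is $\frac{2N^2}{H}(1+O(\|h\|^2/N^2))$. Subtracting the normalized zero coordinate cancels the mean. Multiplying by $N\sqrt{2/H}$ then returns $h\,(1+O(\|h\|^2/N^2))$. Both operations are absorbed in $W_2$.

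The position and reserved coordinates are never changed. The ideal network has constantly many layers, and its states and Lipschitz constants are polynomially bounded independently of $N$. Taking $N$ to be a sufficiently large power of $n$ makes the total error at most $n^{-C}$. The resulting family is shallow and has width $O(S\log n)$. ∎
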